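# The Exact Number of LTI Controllers Needed for Rejection of Sinusoidal Disturbances Acting on an Unknown Stable System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many fixed linear time-invariant (LTI) controllers are needed to ensure that one of them rejects $q$ sinusoids of known frequencies acting on an unknown asymptotically stable system with $m$ inputs and $\ell\le m$ outputs. The only prior information is an arbitrarily large bound on the transfer function, its derivative, and its right inverse at the disturbance frequencies. We show that the minimum number is exactly $q\ell(m-\ell+1)+1$, independently of the system order. The proof uses a necessary and sufficient condition under which uncertain frequency-response data suffice to design one controller. We also show that, in the harmonic steady-state model with one tone and $\ell=m$, the number of controllers and their time constant cannot both be polynomial in $\ell$, even for systems with polynomially bounded condition number.

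## I. Introduction

Tonal disturbances arise in active noise control, helicopter vibration reduction, and rotor balancing. In these applications, the system is usually asymptotically stable and the frequencies are known, but a model is difficult to obtain. A basic question is how much must be known about the system.

The standard fixed controllers use the frequency response at the disturbance frequencies. Examples are tuning regulators [1] and harmonic steady-state (HSS) control [2], [3]. For a single-input single-output (SISO) system, these methods need each phase to within $90^\circ$. Similarly, [4] uses the sign of the real or imaginary part. For a multi-input multi-output (MIMO) system, an estimate of each frequency-response matrix must satisfy an eigenvalue condition.

If this information is unavailable, then it can be estimated online [2], [5]. The adaptive harmonic steady-state (AHSS) controller of Kamaldar and Hoagg [3] does so without external excitation. For SISO systems in harmonic steady state, AHSS is proved to converge unless the initial phase error is exactly $180^\circ$. Other SISO methods that need no sign information are given in [6]–[8]. In particular, [7] and [8] switch among fixed controllers.

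Switching requires a *bank* of controllers, at least one of which works for the actual system. Finite banks exist for compact sets of systems [9], [10]. However, a bank based on the $90^\circ$ condition contains exponentially many distinct controllers as the number of tones grows. To our knowledge, the size of the smallest bank has not been determined.

In this paper, we show that the smallest bank has exactly
$$q\ell(m-\ell+1)+1$$
LTI controllers, for the class of systems described in the abstract. Thus, $q+1$ controllers are necessary and sufficient for SISO systems, and $q\ell+1$ for square systems. The result concerns the continuous-time closed loop and uses no steady-state approximation. To prove it, we first find the exact condition that replaces the $90^\circ$ condition when all LTI controllers are allowed. Finally, we show that small banks are necessarily slow in the single-tone HSS model of a square system with many channels.

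Several tools are borrowed. The scalar case of Theorem 1 is close to the conformal-mapping treatment of gain uncertainty in [11], and its proof uses geometrically spaced poles, as in [12]. The lower bound in Theorem 2 uses the cup-length argument of Lusternik–Schnirelmann theory, which was applied to a different output-feedback question in [13]. For square systems, the upper bound adapts the covering of the unitary group by sets of matrices that omit an eigenvalue [14]. For $m>\ell$, it also uses Wronskians, as in [15]. Theorem 3 uses an Offord-type estimate [16].

## II. Notation

The symbols $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ denote the 2-norm and the Frobenius norm. The conjugate and conjugate transpose of $M$ are $\bar M$ and $M^*$. For $M\in\mathbb C^{\ell\times m}$ with $\ell\le m$, the smallest of its $\ell$ singular values is $\sigma_{\min}(M)$. The group of $\ell\times\ell$ unitary matrices is ${\rm U}(\ell)$.

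We write ORHP for the open right-half plane, and CRHP for the closed right-half plane together with $\infty$, which is a compact set. A rational matrix is *stable* if it has no poles in the CRHP, and *real* if its coefficients are real. In the proofs, $c$ denotes a positive constant that can change from line to line.

## III. Problem Formulation

The system to be controlled is
$$\dot x=Ax+Bu+D_1d,\qquad y=Cx+Du+D_2d,\tag{1}$$
where $A$ is asymptotically stable, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^\ell$, and $\ell\le m$. The unmeasured disturbance $d$ is a sum of sinusoids with known frequencies $0<\omega_1<\dots<\omega_q$. Let $G(s)\triangleq C(sI-A)^{-1}B+D$. An *LTI controller* is a feedback $u=-G_{\rm c}y$, where $G_{\rm c}$ is a real proper rational matrix of any order.

**Definition 1.** $G_{\rm c}$ *regulates* $G$ if the feedback loop is well posed and internally stable, and $(I+GG_{\rm c})^{-1}$ is zero at $\jmath\omega_1,\dots,\jmath\omega_q$.

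Equivalently, the loop is internally stable and $y(t)\to0$ exponentially for all $D_1$, $D_2$, $d$, and initial conditions. Regulation is possible only if each $G(\jmath\omega_i)$ has rank $\ell$.

For $\beta>0$, let $\mathcal G_\beta$ be the set of real stable $\ell\times m$ transfer functions $G$ such that $\|G(s)\|\le\beta$ and $\|G'(s)\|\le\beta$ whenever ${\rm Re}\,s\ge0$. Define
$$\mathcal P_\beta\triangleq\{G\in\mathcal G_\beta:\ \sigma_{\min}(G(\jmath\omega_i))\ge1/\beta,\ i=1,\dots,q\}.$$
This set carries no information about order, relative degree, or phase. Every stable system that can be regulated belongs to $\mathcal P_\beta$ for all sufficiently large $\beta$.

Our goal is to find the least $N$ for which there are $N$ LTI controllers such that each $G\in\mathcal P_\beta$ is regulated by at least one of them.

Every LTI controller has a right-coprime factorization $G_{\rm c}=YX^{-1}$, where $X$ and $Y$ are real and stable, and $X(\infty)$ is nonsingular [17]. The following test is standard.

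**Lemma 1.** Let $X$ and $Y$ be real and stable, with $X(\infty)$ nonsingular. If
$$\det[X(s)+G(s)Y(s)]\ne0\quad\text{for all }s\in{\rm CRHP},\tag{2}$$
$$X(\jmath\omega_1)=\dots=X(\jmath\omega_q)=0,\tag{3}$$
then $YX^{-1}$ regulates $G$. If $X$ and $Y$ are right coprime, then the converse holds.

*Proof.* Condition (2) implies coprimeness, because $(X+GY)^{-1}[\,I\ \ G\,]$ is then a stable left inverse of $[X^{\rm T}\ \ Y^{\rm T}]^{\rm T}$. For coprime factors and stable $G$, (2) is equivalent to well-posedness and internal stability [17, Chap. 5]. Finally, $(I+GYX^{-1})^{-1}=X(X+GY)^{-1}$. $\square$

## IV. Rejection with One LTI Controller

We begin by recalling HSS control for one tone. If the system settles between control updates, then the complex amplitudes of $u$ and $y$ satisfy
$$y_{k+1}=Mu_k+\hat d,\tag{4}$$
where $M\triangleq G(\jmath\omega_1)$. Given an estimate $M_{\rm e}$, the HSS law is $u_{k+1}=u_k-\rho M_{\rm e}^*y_{k+1}$. It yields $y_k\to0$ for small $\rho>0$ if ${\rm spec}(MM_{\rm e}^*)\subset{\rm ORHP}$, and it is unstable if an eigenvalue has negative real part [3, Sec. IV].

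Now, suppose that we know only that $G(\jmath\omega_i)\in\mathcal S_i$, where $\mathcal S_1,\dots,\mathcal S_q\subset\mathbb C^{\ell\times m}$ are compact. Define
$$\mathcal G_\beta(\mathcal S)\triangleq\{G\in\mathcal G_\beta:\ G(\jmath\omega_i)\in\mathcal S_i,\ i=1,\dots,q\}.$$

**Definition 2.** A compact subset of $\mathbb C^{\ell\times m}$ is *admissible* if there are continuous $P:[0,1]\to\mathbb C^{\ell\times\ell}$ and $Q:[0,1]\to\mathbb C^{m\times\ell}$ such that $P(0)=I$, $Q(0)=0$, $P(1)=0$, and
$$\det[P(\theta)+MQ(\theta)]\ne0\tag{5}$$
for all $\theta\in[0,1]$ and all $M$ in the set.

The next result shows that admissibility is exactly the information that one LTI controller needs. It is proved in Appendix A.

**Theorem 1.** Let $\mathcal S_1,\dots,\mathcal S_q\subset\mathbb C^{\ell\times m}$ be nonempty and compact.

*i*) If $\mathcal S_1,\dots,\mathcal S_q$ are admissible, then for each $\beta>0$ there is a strictly proper LTI controller that regulates every $G\in\mathcal G_\beta(\mathcal S)$.

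*ii*) There is $\beta_1>0$, depending only on the frequencies and the sets, such that if one LTI controller regulates every $G\in\mathcal G_{\beta_1}(\mathcal S)$, then $\mathcal S_1,\dots,\mathcal S_q$ are admissible.

The path $P(\theta)=(1-\theta)I$, $Q(\theta)=\theta M_{\rm e}^*$ shows that a compact set is admissible if each of its elements satisfies
$${\rm spec}(MM_{\rm e}^*)\cap(-\infty,0]=\emptyset.\tag{6}$$
Thus, the half plane excluded by HSS control can be reduced to a ray. For SISO systems, this is the $180^\circ$ ray that is excluded for AHSS in [3, Theorem 3]. Unlike AHSS, the fixed controller depends on $\beta$ and on the compact set.

More generally, a SISO set is admissible if and only if $0$ and $\infty$ lie in the same component of its complement in the Riemann sphere, where they are joined by the path $-P/Q$.

## V. Rejection with a Bank of LTI Controllers

Define
$$\nu\triangleq q\ell(m-\ell+1).$$
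The following theorem is the main result. It is proved in Appendix B.

**Theorem 2.** Let $q\ge1$ and $1\le\ell\le m$.

*i*) For each $\beta>0$ and each positive integer $N$, there are $N$ strictly proper LTI controllers such that every $G\in\mathcal P_\beta$ is regulated by all but at most $\nu$ of them.

*ii*) There is $\beta_0>0$, depending only on the frequencies, such that for any $\nu$ LTI controllers, some $G\in\mathcal P_{\beta_0}$ is regulated by none of them.

Consequently, for all $\beta\ge\beta_0$, the smallest bank for $\mathcal P_\beta$ has exactly $\nu+1$ controllers.

The count has two parts. At each frequency, the row space of $G(\jmath\omega_i)$ can be chosen to defeat $\ell(m-\ell)$ controllers. The remaining unitary factors, which play the role of phases, can be chosen to defeat $q\ell$ more. Statement *i*) shows that there is no further obstruction. The bound $\beta$ affects the order and speed of the controllers, but not their number.

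**Corollary 1.** Let $\beta\ge\beta_0$ and $N>\nu$. Suppose that a controller is drawn at random from a bank of size $N$. Minimized over banks and probability distributions, the worst-case probability over $G\in\mathcal P_\beta$ that the controller fails to regulate $G$ is $\nu/N$.

*Proof.* For the upper bound, draw uniformly from the bank in *i*). For the lower bound, apply *ii*) to the $\nu$ most likely controllers. $\square$

A bank becomes an adaptive controller when it is combined with prerouted switching [9], [18]. One version is as follows. Arrange strictly proper controllers in a sequence in which each appears infinitely often. Stage $n$ starts at a time $t_n$, when the $n$th controller is connected with state $x_{\rm c}(t_n)=0$. If
$$\|u(t)\|+\|x_{\rm c}(t)\|+\int_{t_n}^t\|y(\tau)\|^2\,{\rm d}\tau\tag{7}$$
reaches $n$, then the controller is disconnected, $u=0$ is applied for $n$ seconds, and stage $n+1$ starts. The next result is proved in Appendix C.

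**Corollary 2.** Let $G\in\mathcal P_\beta$, and apply this scheme to (1) with the $\nu+1$ controllers of Theorem 2. Then, for all $x(0)$ and all $d$ with frequencies $\omega_1,\dots,\omega_q$, switching stops, all signals are bounded, and $y(t)\to0$ exponentially. If the banks for $\beta=1,2,\dots$ are used together, then the same conclusions hold for every stable $G$ that has rank $\ell$ at $\jmath\omega_1,\dots,\jmath\omega_q$.

## VI. Convergence-Rate Analysis

The controllers constructed for Theorem 2 have widely separated time scales and can be very slow. We now show that, in the HSS model (4) with $m=\ell$, slow convergence is a property of every small bank.

Let $\lambda$ denote the unit delay. A causal LTI update law with complex coefficients, of any order, can be written as $u=-Y(\lambda)X(\lambda)^{-1}y$, where $X$ and $Y$ are right-coprime polynomial matrices and $X(0)=I$. For $r\in(0,1)$, the law *regulates $M$ at rate $r$* if $X(1)=0$ and
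$$\det[X(\lambda)+\lambda MY(\lambda)]\ne0\quad\text{for all }|\lambda|<1/(1-r).\tag{8}$$
That is, every $\hat d$ is rejected, and all closed-loop poles have modulus at most $1-r$. The next result is proved in Appendix D.

**Theorem 3.** Consider (4) with $m=\ell$, and consider $N$ LTI update laws. Assume that each nonsingular $M\in\mathbb C^{\ell\times\ell}$ with $\|M\|\le8\ell^2$ and $\|M^{-1}\|\le8\ell^2$ is regulated at rate $r$ by at least one of them. Then,
$$\left(8+24\ln^2\frac2r\right)\ln(8\ell N^2)\ge\ell.\tag{9}$$

For large $\ell$, (9) implies that $N/r\ge\exp(c\,\ell^{1/3})$. If $N$ is polynomial in $\ell$, then it implies that $1/r\ge\exp(c\sqrt{\ell/\ln\ell})$. We do not claim that these exponents are sharp.

In contrast, $\ell+1$ measurements of the noise-free model (4) determine $M$ and $\hat d$, after which the disturbance can be canceled in one update. In this model, online estimation therefore has a superpolynomial advantage over every bank of polynomial size.

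## VII. Examples

**Example 1.** *SISO* $(m=\ell=1)$. A choice of HSS estimates satisfies the $90^\circ$ condition on an open cube of side $180^\circ$ in the torus of $q$ phases. The least number of such cubes that cover the torus is $2^{q+1}-1$ [19, Theorem 1.6]. By Theorem 2, the least number of general LTI controllers is $q+1$. For 10 tones, these numbers are 2047 and 11. $\triangle$

**Example 2.** *Square MIMO* $(m=\ell)$. In this case, a smallest bank is easy to describe. Let $N=q\ell+1$, and divide the plane into $N$ disjoint open sectors centered at the angles $2\pi k/N$. Consider the matrices with singular values in $[1/\beta,\beta]$ and no eigenvalue in sector $k$. They form a compact set and satisfy (6) with $M_{\rm e}^*=-e^{-\jmath2\pi k/N}I$, so Theorem 1 provides controller $k$. The matrices $G(\jmath\omega_i)$ have $q\ell$ eigenvalues in total, and thus some sector is empty.

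For two speakers, two microphones, and two tones, as in [3, Example 3], five controllers cover $\mathcal P_\beta$. If $\beta\ge\beta_0$, then no four controllers do. $\triangle$

**Example 3.** *More outputs than inputs* $(\ell>m)$. Arbitrary disturbances cannot be rejected in this case. Suppose instead that $d$ is added to the control input and that each $G(\jmath\omega_i)$ has rank $m$. The closed-loop transfer function from $d$ to $y$ is $G(I+G_{\rm c}G)^{-1}$. Thus, $G_{\rm c}$ stabilizes the loop and rejects every such $d$ if and only if $G_{\rm c}^{\rm T}$ regulates $G^{\rm T}$. For the transposed class with $\beta\ge\beta_0$, the smallest bank has $qm(\ell-m+1)+1$ controllers. $\triangle$

## Appendix A: Proof of Theorem 1

Define $\mathcal I\triangleq\{\pm1,\dots,\pm q\}$ and $\omega_{-i}\triangleq-\omega_i$. For $i\in\mathcal I$, define
$$h_i(s)\triangleq\left(\frac{1+\jmath\omega_i}{1+s}\right)^{2q}\prod_{k\in\mathcal I\setminus\{i\}}\frac{s-\jmath\omega_k}{\jmath\omega_i-\jmath\omega_k}.$$
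Each $h_i$ is stable and strictly proper, with $h_i(\jmath\omega_i)=1$ and $h_i(\jmath\omega_k)=0$ for $k\ne i$. The coefficients of $h_{-i}$ are the conjugates of those of $h_i$. Thus, for $M_1,\dots,M_q\in\mathbb C^{\ell\times m}$,
$$\sum_{i=1}^q\left[h_i(s)M_i+h_{-i}(s)\bar M_i\right]\tag{10}$$
is real, stable, and strictly proper, and it equals $M_i$ at $s=\jmath\omega_i$.

*Proof of i*). Let $(P_i,Q_i)$ be a path for $\mathcal S_i$. By compactness, $\sigma_{\min}(P_i(\theta)+MQ_i(\theta))$ has a positive minimum on $[0,1]\times\mathcal S_i$. Bernstein polynomials converge uniformly and preserve endpoint values, so we can assume that $P_i$ and $Q_i$ are polynomials. Define $P_{-i}$ and $Q_{-i}$ by conjugating coefficients, and let $\mathcal S_{-i}\triangleq\{\bar M:M\in\mathcal S_i\}$. By continuity, there are $\delta,b>0$ such that
$$\sigma_{\min}(P_i(\theta)+MQ_i(\theta))\ge\delta\tag{11}$$
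for all $i\in\mathcal I$, all $M\in\mathcal S_i$, and all $\theta$ in
$$\mathcal R\triangleq\{\theta\in\mathbb C:\ 0\le{\rm Re}\,\theta\le1,\ |{\rm Im}\,\theta|\le b\}.$$

Next, we construct a stable filter that maps the CRHP into $\mathcal R$. Let $J\ge4/b$ be an integer, and define
$$\phi(s)\triangleq\frac1J\sum_{j=1}^J\frac1{1+2^js}.$$
If ${\rm Re}\,z\ge0$, then $|1+z|^2\ge1+|z|^2$. Hence, $1/(1+z)$ has real part in $[0,1]$, modulus at most $\min\{1,1/|z|\}$, and imaginary part of magnitude at most $\min\{|z|,1/|z|\}$. Summing two geometric series gives
$$\sum_{j=1}^J\min\{2^j|s|,\,2^{-j}/|s|\}\le4.$$
Thus, $\phi$ maps the CRHP into $\mathcal R$ and satisfies $|\phi(s)|\le\min\{1,1/|s|\}$ there. Also, $\phi(0)=1$.

For $\varepsilon>0$, define $\phi_i(s)\triangleq\phi((s-\jmath\omega_i)/\varepsilon)$ and
$$X\triangleq I+\sum_{i\in\mathcal I}h_i\,[P_i(\phi_i)-I],\qquad Y\triangleq\sum_{i\in\mathcal I}h_i\,Q_i(\phi_i).\tag{12}$$
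These matrices are real and stable, with $X(\infty)=I$ and $Y(\infty)=0$. Moreover, $X(\jmath\omega_k)=P_k(1)=0$, which is (3).

It remains to verify (2) at finite $s$. The constants below are independent of $\varepsilon$, of $s$ with ${\rm Re}\,s\ge0$, and of $G\in\mathcal G_\beta(\mathcal S)$. Since the polynomials $P_i-I$ and $Q_i$ vanish at $0$, and $|\phi_i|\le1$,
$$|s-\jmath\omega_i|\left(\|P_i(\phi_i(s))-I\|+\|Q_i(\phi_i(s))\|\right)\le c\,|s-\jmath\omega_i|\,|\phi_i(s)|\le c\varepsilon.\tag{13}$$
Given $s$, let $k\in\mathcal I$ minimize $|s-\jmath\omega_k|$, and let $M\triangleq G(\jmath\omega_k)\in\mathcal S_k$. It follows from (12) that
$$\begin{aligned}X+GY={}&P_k(\phi_k)+MQ_k(\phi_k)\\&+(h_k-1)[P_k(\phi_k)-I]+(h_kG-M)Q_k(\phi_k)\\&+\sum_{i\ne k}h_i\,[P_i(\phi_i)-I+GQ_i(\phi_i)].\end{aligned}\tag{14}$$
The bounds on $G$ and $G'$ imply that
$$|h_k(s)-1|+\|h_k(s)G(s)-M\|\le c\,|s-\jmath\omega_k|.$$
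By (13), the second line of (14) therefore has norm at most $c\varepsilon$. For $i\ne k$, we have $|s-\jmath\omega_i|\ge|\omega_i-\omega_k|/2$, so the third line also has norm at most $c\varepsilon$. Since $\phi_k(s)\in\mathcal R$, (11) yields
$$\sigma_{\min}(X(s)+G(s)Y(s))\ge\delta-c\varepsilon.$$
For $\varepsilon<\delta/c$, Lemma 1 implies that $YX^{-1}$ regulates every $G\in\mathcal G_\beta(\mathcal S)$.

*Proof of ii*). Fix $i\in\{1,\dots,q\}$, and define $s_\theta\triangleq\jmath\omega_i+1-\theta$ for $\theta\in[0,1]$. We first find $\beta_1$ such that, for each $M\in\mathcal S_i$ and each $\theta$, some $G\in\mathcal G_{\beta_1}(\mathcal S)$ satisfies $G(s_\theta)=\theta M$.

Choose $M_k\in\mathcal S_k$ for $k=1,\dots,q$, with $M_i=M$, and let $G_0$ be given by (10). If $\theta=1$, then take $G=G_0$. If $\theta<1$, then define
$$g(s)\triangleq(s+1)^{-2q-1}\prod_{k=1}^q(s^2+\omega_k^2),$$
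and let $R_0$ and $R_1$ be the real matrices that satisfy
$$R_0+s_\theta R_1=\frac{\theta M-G_0(s_\theta)}{g(s_\theta)}.$$
The numerator has norm at most $c(1-\theta)$. Since $\jmath\omega_i$ is a simple zero of $g$, and $g$ has no zeros in the ORHP, $|g(s_\theta)|/(1-\theta)$ is bounded away from zero. Since ${\rm Im}\,s_\theta=\omega_i>0$, it follows that $R_0$ and $R_1$ are bounded uniformly in $i$, $\theta$, and $M_1,\dots,M_q$. Thus,
$$G(s)\triangleq G_0(s)+g(s)(R_0+sR_1)$$
has the required properties for a uniform $\beta_1$.

Now, suppose that $YX^{-1}$ regulates every $G\in\mathcal G_{\beta_1}(\mathcal S)$, where $X$ and $Y$ are right coprime. Lemma 1 implies that $X(s_1)=0$ and that
$$\det[X(s_\theta)+\theta MY(s_\theta)]\ne0$$
for all $\theta\in[0,1]$ and $M\in\mathcal S_i$. In particular, $X(s_0)$ is nonsingular. Hence, $P(\theta)\triangleq X(s_\theta)X(s_0)^{-1}$ and $Q(\theta)\triangleq\theta Y(s_\theta)X(s_0)^{-1}$ satisfy Definition 2. $\square$

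## Appendix B: Proof of Theorem 2

The upper bound uses two lemmas.

**Lemma 2.** There is an $m\times\ell$ polynomial matrix $K(z)$ of degree at most $m-\ell$ such that, for each $M\in\mathbb C^{\ell\times m}$ of rank $\ell$, the polynomial $\det MK(z)$ is not identically zero.

*Proof.* Identify $\mathbb C^m$ with the polynomials in a variable $\zeta$ of degree less than $m$. Let the columns of $K(z)$ be the coefficient vectors of $\zeta^j(\zeta+z)^{m-\ell}$ for $j=0,\dots,\ell-1$. Let $v(z)$ be the coefficient vector of $(\zeta+z)^{m-1}$, and define
$$V(z)\triangleq[\,v(z)\ \ v'(z)\ \cdots\ v^{(\ell-1)}(z)\,].$$
For each $z$, the columns of $K(z)$ and those of $V(z)$ are two bases of the subspace of polynomials divisible by $(\zeta+z)^{m-\ell}$. Thus, $\det MK(z)$ and $\det MV(z)$ have the same zeros.

The entries of $v$ are nonzero multiples of distinct powers of $z$. Since $M$ has rank $\ell$, the entries of $Mv$ are linearly independent polynomials. Their Wronskian, which is $\det MV$, is therefore not identically zero. $\square$

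**Lemma 3.** Let $\mathcal K\subset\mathbb C^{\ell\times m}$ be a compact set of matrices of rank $\ell$, and let $N\ge1$. Then, there are admissible sets $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathcal K$ such that each $M\in\mathcal K$ belongs to all but at most $\ell(m-\ell+1)$ of them.

*Proof.* Let $a\triangleq m-\ell+1$ and $\varepsilon>0$, and define
$$f_{\varepsilon,M}(z)\triangleq\det[\varepsilon z^aI+MK(z)].$$
Since $K$ has degree less than $a$, this polynomial has degree exactly $\ell a$ and leading coefficient $\varepsilon^\ell$. For $k=1,\dots,N$, define the open strip $\Omega_k\triangleq\{z:|{\rm Im}\,z-k|<1/2\}$ and the set
$$\mathcal K_k\triangleq\{M\in\mathcal K:\ f_{\varepsilon,M}\text{ has no zero in }\Omega_k\}.$$
The zeros depend continuously on $M$, so $\mathcal K_k$ is compact. The strips are disjoint, so each $M\in\mathcal K$ lies outside at most $\ell a$ of these sets. It remains to show that they are admissible for small $\varepsilon$.

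We claim that, for each $k$ and all sufficiently small $\varepsilon$,
$$\det[\tau\varepsilon(\jmath k)^aI+MK(\jmath k)]\ne0\quad\text{for all }\tau\in[0,1],\ M\in\mathcal K_k.\tag{15}$$
Otherwise, there are $\varepsilon_n\to0$, $\tau_n\in[0,1]$, and $M_n\in\mathcal K$ for which this determinant is zero and $f_{\varepsilon_n,M_n}$ has no zero in $\Omega_k$. Passing to a subsequence, $M_n\to M\in\mathcal K$, and thus $\det MK(\jmath k)=0$. The functions $f_{\varepsilon_n,M_n}$ converge locally uniformly to $\det MK(z)$, which is not identically zero by Lemma 2. Hurwitz's theorem then implies that the limit has no zero in $\Omega_k$. This contradiction proves (15).

Fix $\varepsilon$ so that (15) holds for $k=1,\dots,N$. The path for $\mathcal K_k$ has two parts. On the first part,
$$P=I,\qquad Q=\frac{K(z)}{\varepsilon z^a},$$
where $z=\jmath k+\sigma$ and $\sigma$ decreases from $\infty$ to $0$. This part extends continuously to the starting value $(I,0)$ because $K$ has degree less than $a$. Condition (5) holds because $z\in\Omega_k$ and
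$$\det(P+MQ)=f_{\varepsilon,M}(z)/(\varepsilon z^a)^\ell.$$
On the second part, $Q$ is held at its value for $z=\jmath k$, and $P=\tau I$, where $\tau$ decreases from $1$ to $0$. Here, (5) follows from (15). Reparameterizing the two parts by $[0,1]$ shows that $\mathcal K_k$ is admissible. $\square$

*Proof of i*). Apply Lemma 3 to
$$\mathcal K\triangleq\{M:\ \|M\|\le\beta,\ \sigma_{\min}(M)\ge1/\beta\}.$$
Let controller $k$ be given by Theorem 1 with $\mathcal S_1=\dots=\mathcal S_q=\mathcal K_k$, or let it be zero if $\mathcal K_k$ is empty. Controller $k$ can fail to regulate $G\in\mathcal P_\beta$ only if $G(\jmath\omega_i)\notin\mathcal K_k$ for some $i$. For each $i$, this occurs for at most $\ell(m-\ell+1)$ values of $k$. Thus, at most $\nu$ controllers fail.

*Proof of ii*). Choose $\beta_0\ge1$ such that (10) belongs to $\mathcal G_{\beta_0}$ whenever $\|M_i\|\le1$ for all $i$. This choice depends only on the frequencies. Consider $\nu$ controllers with right-coprime factorizations $Y_kX_k^{-1}$. Keep controllers $1,\dots,q\ell$ aside, and divide the others into $q$ groups of $\ell(m-\ell)$ controllers each.

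First, we defeat the controllers in these groups. For $W\in\mathbb C^{\ell\times m}$ of rank $\ell$, the Cauchy–Binet formula expresses $\det WY_k(\jmath\omega_i)$ as a linear form in the $\ell\times\ell$ minors of $W$. These minors embed the Grassmannian of row spaces as a complex projective variety of dimension $\ell(m-\ell)$. Any $n$ linear forms have a common zero on a complex projective variety of dimension $n$ [20, Theorem I.7.2]. Hence, for each $i$, there is $W_i$ with orthonormal rows such that
$$\det W_iY_k(\jmath\omega_i)=0\quad\text{for every controller }k\text{ in group }i.\tag{16}$$
If $m=\ell$, then the groups are empty, and we take $W_i=I$.

Let $\mathcal U\triangleq{\rm U}(\ell)^q$. For $U=(U_1,\dots,U_q)\in\mathcal U$, let $G_U$ be given by (10) with $M_i=U_iW_i$. Then, $G_U\in\mathcal P_{\beta_0}$. If controller $k$ regulates $G_U$, then Lemma 1 implies that
$$(X_k+G_UY_k)(\jmath\omega_i)=U_iW_iY_k(\jmath\omega_i)\tag{17}$$
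and that this matrix is nonsingular for every $i$. By (16), no controller in the $q$ groups regulates any $G_U$.

Next, for $k=1,\dots,q\ell$, let $\mathcal O_k$ be the set of $U\in\mathcal U$ such that controller $k$ regulates $G_U$. Condition (3) does not involve $U$, and the determinant in (2) is continuous on the compact set $\mathcal U\times{\rm CRHP}$. Therefore, $\mathcal O_k$ is open in $\mathcal U$. For $U\in\mathcal O_k$, $\tau\in[0,\infty]$, and $i=1,\dots,q$, define
$$\Phi_i(U,\tau)\triangleq\big[(X_k+G_UY_k)(\jmath\omega_i+\tau)\big]\,\big[W_iY_k(\jmath\omega_i)\big]^{-1}.$$
This matrix is continuous in $(U,\tau)$ and is nonsingular by (2). By (17), $\Phi_i(U,0)=U_i$. Since $G_U$ is strictly proper, $\Phi_i(U,\infty)$ does not depend on $U$. Hence, the unitary polar factors of $\Phi_1,\dots,\Phi_q$ form a homotopy from the inclusion $\mathcal O_k\to\mathcal U$ to a constant map.

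The integral cohomology ring of ${\rm U}(\ell)$ is an exterior algebra on generators of degrees $1,3,\dots,2\ell-1$ [21, Corollary 4D.3]. By the Künneth formula, $\mathcal U$ has cohomology classes $\alpha_1,\dots,\alpha_{q\ell}$ of positive degree whose cup product is nonzero. The homotopy implies that $\alpha_k$ restricts to zero on $\mathcal O_k$, which is also true if $\mathcal O_k$ is empty. Thus, $\alpha_k$ is the image of a class in $H^*(\mathcal U,\mathcal O_k)$. Since the sets are open, the product $\alpha_1\cdots\alpha_{q\ell}$ is the image of a class in
$$H^*(\mathcal U,\ \mathcal O_1\cup\dots\cup\mathcal O_{q\ell}).$$
This group is therefore nonzero, which implies that the sets $\mathcal O_k$ do not cover $\mathcal U$. For $U$ outside their union, none of the $\nu$ controllers regulates $G_U$.

The final assertion follows from *i*) with $N=\nu+1$, from *ii*), and from $\mathcal P_{\beta_0}\subseteq\mathcal P_\beta$. $\square$

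## Appendix C: Proof of Corollary 2

In both cases, some controller in the sequence regulates $G$. Suppose that switching never stops. Through stage $n$, we have $\|u\|\le n$. Since $A$ is asymptotically stable and $d$ is bounded, $\|x\|\le cn$ during that time. After $n$ seconds with $u=0$, it follows that
$$\|x(t_{n+1})\|\le c(ne^{-\gamma n}+1)$$
for some $\gamma>0$. Thus, the sequence $x(t_n)$ is bounded.

In each stage that uses the regulating controller, the closed loop is the same exponentially stable LTI system, and $y$ decays exponentially. The response depends linearly on $x(t_n)$ and on the state of the disturbance generator at $t_n$, both of which are bounded. Hence, (7) has a bound that is common to all these stages. Such a stage cannot end once $n$ exceeds the bound, which is a contradiction.

In the last stage, (7) is bounded. Thus, $u$ and $x_{\rm c}$ are bounded, and so are $x$ and $y$. Moreover, $y$ is a square-integrable output of a finite-dimensional autonomous LTI system, which implies that it decays exponentially. $\square$

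## Appendix D: Proof of Theorem 3

We first select one update law by considering a random system. Let $\Xi=[\,\Xi_1\ \ \Xi_2\,]\in\mathbb C^{\ell\times2\ell}$ have independent standard complex Gaussian entries, and let $M\triangleq\Xi_1^{-1}\Xi_2$. By Markov's inequality, $\|\Xi_j\|_{\rm F}^2>8\ell^2$ with probability at most $1/8$.

The norm of a row of $\Xi_j^{-1}$ is the reciprocal of the distance from the corresponding column of $\Xi_j$ to the span of the other columns. The square of this distance is exponentially distributed with mean 1, so it is less than $1/(8\ell)$ with probability at most $1/(8\ell)$. By a union bound, $\|\Xi_j^{-1}\|_{\rm F}^2>8\ell^2$ with probability at most $1/8$.

Thus, $\|M\|\le8\ell^2$ and $\|M^{-1}\|\le8\ell^2$ with probability at least $1/2$. It follows that one of the laws, say $(X,Y)$, regulates $M$ at rate $r$ on an event $\mathcal E$ of probability at least $1/(2N)$.

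The function $\lambda(w)\triangleq\tanh(w/2)/(1-r)$ maps the strip $\Sigma\triangleq\{w:|{\rm Im}\,w|<\pi/2\}$ onto the disk in (8). It satisfies $\lambda(0)=0$ and $\lambda(L)=1$, where $L\triangleq\ln((2-r)/r)\le\ln(2/r)$. Define
$$F(w)\triangleq\begin{bmatrix}X(\lambda(w))\\ \lambda(w)Y(\lambda(w))\end{bmatrix}.$$
On $\mathcal E$, the function $\det\Xi F$ has no zero in $\Sigma$. In particular, $F$ has rank $\ell$ throughout $\Sigma$. Define
$$\varphi\triangleq\ln\det F^*F,\qquad \eta\triangleq\ln|\det\Xi F|^2-\varphi.$$

Next, we show that $\varphi$ nearly has the mean-value property. For each $w$, the matrix $\Xi F(F^*F)^{-1/2}$ is $\ell\times\ell$ standard complex Gaussian. By Gram–Schmidt orthogonalization, $e^{\eta(w)}$ is distributed as a product of independent gamma variables with shapes $1,\dots,\ell$. Since $\Gamma(j+\frac12)^2\le\Gamma(j)\Gamma(j+1)$,
$$\mathbb E\,e^{\eta/2}\ \mathbb E\,e^{-\eta/2}=\prod_{j=1}^\ell\frac{\Gamma(j+\frac12)\Gamma(j-\frac12)}{\Gamma(j)^2}\le\prod_{j=1}^\ell\frac j{j-\frac12}\le2\ell.\tag{18}$$

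For real $\xi$, let $\langle\cdot\rangle_\xi$ denote the average over the circle $|w-\xi|=1$, and define $T_\xi\triangleq\langle\varphi\rangle_\xi-\varphi(\xi)$. On $\mathcal E$, the function $\varphi+\eta$ is harmonic, so $\eta(\xi)-\langle\eta\rangle_\xi=T_\xi$. The Cauchy–Schwarz and Jensen inequalities, together with (18), yield
$$\frac{e^{T_\xi/4}}{2N}\le\mathbb E\,e^{(\eta(\xi)-\langle\eta\rangle_\xi)/4}\le\left(\mathbb E\,e^{\eta(\xi)/2}\ \mathbb E\,\langle e^{-\eta/2}\rangle_\xi\right)^{1/2}\le\sqrt{2\ell}.$$
Therefore, for all real $\xi$,
$$T_\xi\le T\triangleq2\ln(8\ell N^2).\tag{19}$$

Finally, we show that (19) limits how fast the range of $F$ can turn. Let $\partial$ and $\bar\partial$ be the Wirtinger derivatives, so that the Laplacian is $\Delta=4\partial\bar\partial$. Define the orthogonal projection $\Pi\triangleq F(F^*F)^{-1}F^*$ and
$$Z\triangleq\partial\Pi=(I-\Pi)F'(F^*F)^{-1}F^*.$$
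Using $\bar\partial\Pi=Z^*$ and $\bar\partial[(F^*F)^{-1}F^*]=(F^*F)^{-1}(F')^*(I-\Pi)$, we obtain
$$\partial\bar\partial\varphi=\|Z\|_{\rm F}^2,\qquad\partial\bar\partial\Pi=ZZ^*-Z^*Z.\tag{20}$$

Let $\psi$ be the trace of the upper-left $\ell\times\ell$ block of $\Pi$. Since $X(0)=I$ and $X(1)=0$, we have $\psi(0)=\ell$ and $\psi(L)=0$. By (20), $\partial\bar\partial\psi$ is the difference of two numbers in $[0,\|Z\|_{\rm F}^2]$. Thus, $\varphi$, $\varphi+\psi$, and $\varphi-\psi$ are subharmonic. Let $\psi_\xi$ be the derivative of $\psi$ in the real direction. The corresponding derivative of $\Pi$ is $Z+Z^*$, so
$$|\psi_\xi|^2\le4\ell\|Z\|_{\rm F}^2=\ell\,\Delta\varphi.\tag{21}$$

Let $[\cdot]_\xi$ denote the average over the disk $|w-\xi|<1/2$. Subharmonicity and (19) give
$$\big|[\psi]_\xi-\psi(\xi)\big|\le[\varphi]_\xi-\varphi(\xi)\le T_\xi\le T.\tag{22}$$
In addition, Green's formula gives
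$$T_\xi=\frac1{2\pi}\iint_{|w-\xi|<1}\Delta\varphi(w)\,\ln\frac1{|w-\xi|}\ \ge\ \frac{\ln2}8\,[\Delta\varphi]_\xi,$$
and thus $[\Delta\varphi]_\xi\le12T$. Combining this bound with (21) and (22) yields
$$\ell-2T\le[\psi]_0-[\psi]_L\le\int_0^L\big[\,|\psi_\xi|\,\big]_\xi\,{\rm d}\xi\le L\sqrt{12\ell T}\le\frac\ell2+6L^2T.$$
Hence, $\ell\le(4+12L^2)T$, which implies (9). $\square$
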